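# A Sharp Trade-off between Tasks and Samples for Learning Multiple Related Sparse Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint estimation of sparse Gaussian Graphical Models (sGGMs) rests on the hope that many tasks can make up for few samples per task. We determine the rate of this exchange when the tasks share only their graph. Suppose the graph has $p$ nodes and degree $d$, all covariance eigenvalues lie in $[1/M,M]$, and edges have root-mean-square weight at least $d^{-A}$ for a fixed $A\ge1$. Let $K^*$ be the number of tasks needed to recover the graph from $n\ge2$ samples per task. Put $q=(M-1)/(M+1)$ and $n_*=\log d/\log(1/q)$. We prove three results. (1) For $n\le n_*$, the quantity $\log(K^*/\log p)$ equals $q^nd$ up to factors polynomial in $n$. So $K^*$ is exponential in the degree for fixed $n$, and falls doubly exponentially in $n$, with exact base $q$. (2) For $2n_*\le n\le cd$, we have $K^*=(d/n)^{\Theta(\log d)}\log p$. (3) For fixed $d$, an estimator attaining these bounds runs in $O(Kp^2)$ time. The lower bounds hold for all estimators.

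## 1 Introduction

Molecular profiling now covers many cell types, tissues and conditions, often with only a few replicates of each. The interacting pairs of genes may be largely the same across these contexts, while the strengths and signs of the interactions change. This suggests learning one dependency graph from all contexts together.

We model the $k$-th context, or task, by $n$ independent samples from $N_p(0,\Sigma^{(k)})$, for $k=1,\dots,K$. The target is the union of the supports of the precision matrices $\Omega^{(k)}=(\Sigma^{(k)})^{-1}$.

Wang, Gao and Qi [1] designed the estimator FASJEM for large $K$ and $p$, and asked what joint learning provably gains. Their proposed answer is a rate governed by the total sample size $n_{tot}=nK$. The question is hardest when $n$ is smaller than the degree. No task can then regress a node on its neighbors, even if the neighbors are known. Pooling also fails, because the inverse of the average covariance need not be sparse.

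This paper answers the question in that regime. Its contributions are:

- **Sharp trade-off:** For $n\le n_*$ we show $K^*=\exp(n^{\pm O(1)}q^nd)\log p$. The base $q$ is the convergence factor of the conjugate gradient method at condition number $M^2$. (Section 5.3)
- **New backward mapping:** Two samples estimate a squared precision entry up to a positive weight. This weight can vary by $e^{\Theta(d)}$ between tasks. The other samples reduce its variation to $e^{O(nq^nd)}$. (Section 3.1)
- **Matching lower bound:** We construct two populations of tasks whose data are exponentially close in total variation. One lacks an edge that has the same nonzero weight in every task of the other. (Section 5.2)
- **Remaining sample sizes:** For $n\ge 2n_*$ we determine $\log(K^*/\log p)$ up to constants, until $n$ is proportional to $d$. (Section 5.3)
- **Fast recovery:** Covariance thresholding gives running time $O(Kp^2)$ for fixed degree and edge strength. (Section 3.3)

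*Att:* Numbers with the prefix "S:" refer to the appendix, which contains the proofs.

*Notations:* We fix $M>1$. A symmetric matrix is *admissible* if its eigenvalues lie in $[1/M,M]$. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $M$ unless stated otherwise. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. With $\kappa$ the edge strength defined below,
$$q=\frac{M-1}{M+1},\qquad n_*=\frac{\log d}{\log(1/q)},\qquad L=\log\frac1\kappa .$$

## 2 Background

**Single-task sGGM:** Let $A$ contain node $i$ and all its neighbors. Row $i$ of $\Omega_{AA^c}$ vanishes, so the Schur complement formula gives
$$\big((\Sigma_{AA})^{-1}\big)_{ij}=\Omega_{ij}\qquad(j\in A).\tag{2.1}$$
Thus edges can be tested on small sets of variables.

**Elementary estimator:** The backward mapping of a Gaussian model is $\Sigma\mapsto\Sigma^{-1}$. The elementary estimator [2] approximates it by inverting a thresholded sample covariance. FASJEM [1] forms this proxy in each task and then processes the $K$ values of each entry as a group. Averaging over tasks reduces the variance of a proxy but leaves its bias. We therefore need a proxy with very small bias, even if its variance is large.

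**Multi-task sGGM:** The tasks are independent. Their parameters are arbitrary subject to three conditions.

**(C-Sparse)** The graph with edges $\{i,j\}$ such that $\Omega^{(k)}_{ij}\neq0$ for some $k$ has maximum degree at most $d$.

**(C-Eigen)** Every $\Sigma^{(k)}$ is admissible.

**(C-Edge)** Every edge satisfies $\frac1K\sum_k(\Omega^{(k)}_{ij})^2\ge\kappa^2$.

**Task complexity:** Let $K^*$ be the least integer such that, for every $K\ge K^*$, some estimator recovers the graph with probability at least $2/3$ for all such parameters. The estimator may know $d,\kappa,M$. Throughout we assume

**(C-Range)** $\quad d\ge C,\qquad p\ge d^2,\qquad 2\le n\le cd,\qquad e^{-\sqrt d}\le\kappa\le1/d.$

The scale $1/d$ is natural: admissibility forces weights $O(1/d)$ on a $d$-regular graph with equal edge weights.

## 3 Method: A joint estimator for many small tasks

Fix a set $A$ of $D\le2d+1$ nodes and distinct $i,j\in A$. Let $x_1,\dots,x_n\sim N_D(0,\Sigma)$ be the samples of one task, restricted to $A$. A statistic $\psi$ is an *edge score of cost $V\ge1$* if, for every admissible $\Sigma$, there is $\chi(\Sigma)\ge1$ with
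$$\big|\mathbb E\psi-\chi(\Sigma)(\Sigma^{-1})_{ij}^2\big|\le\kappa^2/8,\qquad \mathbb E\psi^2\le V.\tag{3.1}$$
The square prevents cancellation between tasks, and the unknown weight $\chi$ preserves zeros.

### 3.1 Method I: Cancelling the determinant

For complex $w$ near zero, put
$$\alpha(w)=(1-qw)(1-w/q),\qquad \beta(w)=\frac{1-q^2}{q}\,w,\qquad H(w)=\alpha(w)I+\beta(w)\Sigma,$$
$$g(w,x)=\alpha(w)^{-D/2}\exp\Big(-\frac{\beta(w)}{2\alpha(w)}\|x\|^2\Big).$$
Then $\mathbb Eg(w,x)=\det H(w)^{-1/2}$, and $H(q)=(1-q^2)\Sigma$. Analytic continuation to $w=q$ will produce the backward mapping, multiplied by a determinant.

We cancel most of this determinant using $\nu\le n$ samples. Let $\omega_1=\omega_2=1,\omega_3,\dots,\omega_\nu$ be the roots of $\omega^\nu-\nu\omega+\nu-1$. They have modulus less than $3$, and
$$B(z):=\prod_{a=1}^\nu(1-\omega_az)=1-\nu z^{\nu-1}+(\nu-1)z^\nu .\tag{3.2}$$
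Define the random power series
$$G(w)=\frac{\beta(w)^2}{\alpha(w)^4}\,x_{1i}x_{1j}x_{2i}x_{2j}\prod_{a=1}^\nu g(\omega_aw,x_a)=\sum_{l\ge0}G_lw^l.\tag{3.3}$$
The score is a positive multiple of $\operatorname{Re}\sum_{l\le m}G_lq^l$. Section S:1 specifies $\nu$, $m$ and the multiple.

### 3.2 Method II: Averaging over paths

For $n\ge d^{2/3}$ we follow Kong and Valiant [3] and approximate $1/\lambda$ by a polynomial. Take
$$\pi(\lambda)=M^{-1}\sum_{l<m}(1-\lambda/M)^l,\qquad m=\lceil CL\rceil.$$
An unbiased estimate $\widehat U_k$ of $(\Sigma^k)_{ij}$ is the average of $(x_{t_1}x_{t_1}^T\cdots x_{t_k}x_{t_k}^T)_{ij}$ over all ordered tuples of distinct indices. Use these to estimate $\pi(\Sigma)_{ij}$ on each of two disjoint groups of $\lfloor n/2\rfloor$ samples. The score is the product of the two estimates.

### 3.3 Recovering the graph

The procedure $\mathrm{Test}(\psi,V,\kappa)$ clips each task's score to $[-8V/\kappa^2,8V/\kappa^2]$ and averages over tasks. It accepts if the average exceeds $\kappa^2/2$.

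**Algorithm 1**

1. Set $v=\kappa/(M^2d)$. Let $\mathcal H$ be the graph of pairs accepted by $\mathrm{Test}(x_{1i}x_{1j}x_{2i}x_{2j},9M^4,v)$.
2. For each $i$, list the family $\mathcal C_i$ of $\mathcal H$-connected sets that contain $i$ and have at most $d+1$ nodes.
3. For each union $A$ of two members of $\mathcal C_i$, let $\widehat N_i(A)$ consist of $i$ and all $j\in A\setminus\{i\}$ whose edge score on $A$ passes $\mathrm{Test}(\psi,V,\kappa)$.
4. Choose $S\in\mathcal C_i$ with $\widehat N_i(S\cup S')=S$ for all $S'\in\mathcal C_i$. Output $S\setminus\{i\}$ as the neighbors of $i$.

## 4 Connecting to Relevant Studies

**Single-task sGGM:** Information-theoretic lower bounds appear in [4]. Misra, Vuffray and Lokhov [5] recover the graph from $O(d\log p/\kappa^2)$ samples. Step 4 borrows their idea of checking a candidate neighborhood against every competitor.

**Multi-task sGGM:** The joint graphical lasso [6] couples tasks through a penalty. The support recovery guarantees of [7] require the sample size of each task to grow with $\log(Kp)$. The closest model to ours is that of Tran, Abramenko and Jung [8]. They also assume bounded eigenvalues and an average squared edge strength, but require $n>3d$. Zhang, Zheng and Honorio [9] allow $n$ of order $(\log p)/K$. They assume incoherence and that the average covariance is entrywise close to the inverse of a common sparse precision matrix. Our lower bound shows that a shared graph and bounded eigenvalues cannot replace these assumptions without an exponential cost in $d$.

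**Convergence rate analysis:** Corollary 5.5 of [1] states a squared error of order $s\log(Kp)/n_{tot}$, where $s$ counts the nonzero entries of all tasks. This cannot hold uniformly in $K$. Already for diagonal matrices, each of the $s=Kp$ free entries is informed by only $n$ observations, so the squared error is of order $s/n$. We use no result of [1].

**Related techniques:** Many small groups with separate nuisance parameters form a Neyman–Scott problem [10]. Kong and Valiant [3] prove upper and lower bounds for estimating residual variance from one dataset with fewer samples than dimensions. Our term $L\log(d/n)$ reflects the same polynomial approximation phenomenon. The main new term, $q^nd$, arises from variation between tasks. Its lower bound uses the idea of a Bernoulli factory [11, 12], which simulates a function of an unknown coin bias from coin flips.

## 5 Theoretical Analysis

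### 5.1 Upper bounds

**Theorem 5.1.** *Methods I and II provide an edge score with*
$$\log V\le\begin{cases}Cn^3(q^nd+L),& n<2n_*,\\ CL\log(d/n),& n\ge2n_*.\end{cases}$$

**Theorem 5.2.** *Suppose $K\ge CV^2\kappa^{-16}\log p$. With probability at least $1-1/p$, Algorithm 1 recovers the graph using $O(Kp^2)+Kp\,e^{O(dL)}$ arithmetic operations.*

### 5.2 Lower bounds

For a prior $\Pi$ on precision matrices, let $Q_\Pi$ be the law of the $n$ samples of one task drawn from $\Pi$. Put
$$\Lambda=n^{-9}q^nd+L\log(d/n).$$

**Theorem 5.3.** *There are priors $\Pi_0,\Pi_1$ on admissible $(d+1)\times(d+1)$ precision matrices such that $\Omega_{12}=0$ under $\Pi_0$, $\Omega_{12}=-2\kappa$ under $\Pi_1$, and*
$$\mathrm{TV}(Q_{\Pi_0},Q_{\Pi_1})\le e^{-c\Lambda}.$$

In particular, estimating an entry with error less than $\kappa$ needs $e^{\Omega(\Lambda)}$ tasks, even when that entry is known to be identical in all tasks.

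**Theorem 5.4.** *If $2\le K\le e^{c\Lambda}\log p$, no estimator recovers the graph with probability $2/3$ for all parameters satisfying (C-Sparse), (C-Eigen) and (C-Edge).*

### 5.3 The benefit of joint learning

Theorems 5.1, 5.2 and 5.4 give the main result.

**Theorem 5.5.** *Under (C-Range),*
$$c\Big(\frac{q^nd}{n^9}+L\log\frac dn\Big)\ \le\ \log\frac{K^*}{\log p}\ \le\ \begin{cases}Cn^3(q^nd+L),& n<2n_*,\\[2pt] CL\log(d/n),& n\ge2n_*.\end{cases}$$

**Corollary 5.6.** *Let $\kappa=d^{-A}$ with $A\ge1$ fixed, and let $d\to\infty$. With constants that may also depend on $A$ (and on $n$ in the first row):*

| Samples per task | Tasks necessary and sufficient |
|---|---|
| fixed $n\ge2$ | $e^{\Theta(d)}\log p$ |
| $n=(a+o(1))n_*$, $\ 0<a\le1$ | $\exp(d^{1-a+o(1)})\log p$ |
| $2n_*\le n\le cd$ | $(d/n)^{\Theta(\log d)}\log p$ |

Thus $n_*$ is a sharp threshold between stretched-exponential and quasi-polynomial task complexity. Polynomially many tasks, $K=d^{O(1)}\log p$, suffice exactly when $n=\Omega(d)$.

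## 6 Discussion

Tasks and samples are far from interchangeable. In the first two rows of Corollary 5.6, an extra sample per task multiplies the exponent of $K^*/\log p$ by about $q$ on average.

Three questions remain open. The polynomial factors in $n$ are not sharp. We do not determine the trade-off for $\kappa>1/d$. Finally, Algorithm 1 takes time exponential in $d$, even when fewer tasks suffice. It is meant to establish the statistical limit, and we report no experiments.

# Appendix

## S:1 Proofs of the upper bounds

**Proof of Theorem 5.1**

*The mean of Method I.* Write the eigenvalues of $\Sigma$ as
$$\frac{1-2q\cos\phi_l+q^2}{1-q^2},\qquad \phi_l\in[0,\pi].$$
This parametrizes $[1/M,M]$. The eigenvalues of $H(w)$ are then $(1-we^{\mathrm i\phi_l})(1-we^{-\mathrm i\phi_l})$.

For small $|w|$, Gaussian integration gives
$$\mathbb Eg=(\det H)^{-1/2},\qquad \mathbb E[xx^Tg]=(\det H)^{-1/2}\,\alpha\Sigma H^{-1}.$$
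Since $\beta\Sigma H^{-1}=I-\alpha H^{-1}$ and $i\ne j$,
$$\mathbb E[-\beta\alpha^{-2}x_ix_jg]=(\det H)^{-1/2}(H^{-1})_{ij}.$$
Independence and (3.2) now give, near zero,
$$\mathbb EG(w)=\Phi(w):=\mathcal W(w)\,(H(w)^{-1})_{ij}^2,\qquad \mathcal W(w)=\prod_{l=1}^D\big[B(we^{\mathrm i\phi_l})B(we^{-\mathrm i\phi_l})\big]^{-1/2}.$$
All fractional powers take the value $1$ at $w=0$.

*Continuation to $w=q$.* Choose $\nu_0=\nu_0(M)$ so that $2\nu q^{(\nu-1)/2}\le1/2$ for all $\nu\ge\nu_0$. We use only $\nu\ge\nu_0$ or $\nu=2$, where $B(z)=(1-z)^2$. In both cases $B$ has no zero in $|z|\le\sqrt q$, and $|\log B(z)|\le C\nu|z|^{\nu-1}$ there.

Take a radius $r$ with $q^{1-1/\nu}\le r\le\sqrt q$, and put $t=1+\nu dr^{\nu-1}$. On $|w|\le r$, the function $\Phi$ is holomorphic, $\|H(w)^{-1}\|\le C$, and $|\log\mathcal W(w)|\le C_0t$. Also $\mathcal W(q)>0$, because its factors occur in conjugate pairs. Hence
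$$e^{C_0t}\Phi(q)=\chi(\Sigma)(\Sigma^{-1})_{ij}^2,\qquad \chi(\Sigma)=\frac{e^{C_0t}\mathcal W(q)}{(1-q^2)^2}\ge1.$$
Define
$$\psi=e^{C_0t}\operatorname{Re}\sum_{l\le m}G_lq^l,\qquad m=\Big\lceil\frac{C(t+L)}{\log(r/q)}\Big\rceil .$$
By Cauchy's estimates for $\Phi$, the bias in (3.1) is at most $Ce^{2C_0t}(q/r)^m/(1-q/r)$. Since $(1-q/r)^{-1}\le C\nu\le Ce^L$, this is at most $\kappa^2/8$.

*Second moment.* Let $\varrho=cq^\nu/\nu$. For $|w|\le\varrho$,
$$|G(w)|\le C|x_{1i}x_{1j}x_{2i}x_{2j}|\exp\Big(C\varrho\sum_{a\le\nu}(D+\|x_a\|^2)\Big).$$
By Cauchy–Schwarz and the chi-square moment generating function, the right side has second moment at most $Ce^{C\varrho\nu D}\le e^{Ct}$. This domination also justifies exchanging expectation and Taylor coefficients above. Cauchy's estimates give $|G_l|\le\varrho^{-l}\max_{|w|=\varrho}|G(w)|$. As $\log(1/\varrho)\le C\nu$ and $t\le Cm$, we may take $\log V=C\nu m$.

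*Choice of parameters.* If $n<2n_*$, take $\nu=n$ when $n\ge\nu_0$ and $\nu=2$ otherwise. Take $r=q^{1-1/\nu}$. Then $t\le C(1+nq^nd)$ and $m\le Cn(t+L)$, which gives the first bound.

If $2n_*\le n<d^{2/3}$, take $\nu=\lceil2n_*\rceil$ and $r=q^{3/4}$. Then $t\le C$ and $m\le CL$. Hence $\log V\le CL\log d\le3CL\log(d/n)$.

*Method II.* Let $n\ge d^{2/3}$ and $n'=\lfloor n/2\rfloor$, so that $m\le n'$. The mean of the score is $\pi(\Sigma)_{ij}^2$. It differs from $(\Sigma^{-1})_{ij}^2$ by at most $2M^2(1-M^{-2})^m\le\kappa^2/8$.

Write $\mathbb E\widehat U_k^2$ as an average over two independent random index paths. By Wick's formula, a sample lying on both paths contributes $\Sigma\otimes\Sigma$, as two distinct samples would, plus two crossing terms. A diagram with $s$ crossings is specified by $s$ positions on each path, a bijection between them, and an orientation of each crossing. The paths agree at the matched positions with probability $1/(n')_s\le(e/n')^s$, where $(n')_s$ is the falling factorial. The diagram has absolute value at most $M^{2k}D^{\#\text{closed loops}}$.

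Fix the positions, with $s\ge1$, and join the two ends of each path. The first path defines a perfect matching $\mathfrak m_0$ on its $2s$ cut ends. The second defines another matching $\mathfrak m$ on the same ends. Each $\mathfrak m$ comes from at most $2s$ diagrams, since the starting end determines the rest. Every closed loop is a cycle of $\mathfrak m_0\cup\mathfrak m$. Choosing partners one at a time shows
$$\sum_{\mathfrak m}D^{\#\text{cycles}}=D(D+2)\cdots(D+2s-2).$$
Therefore
$$\mathbb E\widehat U_k^2\le M^{2k}\sum_{s=0}^k\binom ks^2(2s+1)\Big(\frac{e(D+2s)}{n'}\Big)^s\le(Cd/n)^k.$$
The coefficients of $\pi$ have absolute sum at most $2^m$. So $\mathbb E\psi^2\le(Cd/n)^{2m}$, as required. ∎

**Proof of Theorem 5.2**

Clipping changes the mean of an edge score by at most $\kappa^2/8$, and that of a screening score by at most $v^2/8$. Apply Hoeffding's inequality and a union bound over all $O(p^{2d+3})$ possible tests, using $d\le1/\kappa$. With probability at least $1-1/p$, every average differs from its mean by less than $\kappa^2/4$, or $v^2/4$ for screening. We work on this event.

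Put $\bar s_{ij}=K^{-1}\sum_k(\Sigma^{(k)}_{ij})^2$. The graph $\mathcal H$ contains every pair with $\bar s_{ij}\ge v^2$ and none with $\bar s_{ij}\le v^2/8$. Since $\sum_j\bar s_{ij}\le M^2$, its degree is at most $8M^2/v^2=e^{O(L)}$. A connected set of at most $d+1$ nodes is traced by a walk of length at most $2d$. Hence $|\mathcal C_i|\le e^{O(dL)}$. Each score takes at most $e^{O(dL)}$ operations, which gives the running time.

Let $N_i$ consist of $i$ and its neighbors. We claim $N_i\in\mathcal C_i$. Otherwise $N_i$ splits into $A_1\ni i$ and $A_2\ni j$ with no edge of $\mathcal H$ between them. Compare $\Sigma^{(k)}_{N_iN_i}$ with its block-diagonal part, which is also admissible. By (2.1),
$$|\Omega^{(k)}_{ij}|\le M^2\|\Sigma^{(k)}_{A_1A_2}\|_F.$$
Squaring and averaging gives $K^{-1}\sum_k(\Omega^{(k)}_{ij})^2<M^4d^2v^2=\kappa^2$, contradicting (C-Edge).

If $A\supseteq N_i$, then (2.1) and (3.1) show that the clipped average has mean at least $3\kappa^2/4$ for a neighbor, and at most $\kappa^2/4$ otherwise. So $\widehat N_i(A)=N_i$, and $N_i$ passes Step 4. Any set $S$ that passes equals $N_i$, by taking $S'=N_i$. ∎

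## S:2 Proofs of the lower bounds

Symbols other than $p,d,n,K,M,\kappa,q,L,\Lambda$ are local to this section. Put $D=d-1$. Write one task's data as $Z=[Y,X]$, with $Y=[y_1,y_2]\in\mathbb R^{n\times2}$ and $X\in\mathbb R^{n\times D}$. Let $\mathbb P_I$ be its law when $\Omega=I$, and put
$$e_\Omega(Z)=\exp\big(-\tfrac12\operatorname{tr}Z(\Omega-I)Z^T\big).$$
A finite nonzero positive measure $\mu$ on admissible matrices defines a prior $\Pi\propto(\det\Omega)^{-n/2}\mu$. The density of $Q_\Pi$ relative to $\mathbb P_I$ is proportional to $f=\int e_\Omega\,d\mu$.

We use two standard facts.

**(F1)** If $f_0/f_1=1+O(\Delta)$ on a set of probability $1-O(\Delta)$ under both normalized laws, their total variation distance is $O(\Delta)$. This follows by conditioning both laws on that set.

**(F2)** For $a\ge b$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+u$ of $\sqrt a$, with probability at least $1-2e^{-u^2/2}$ [13, Corollary 5.35].

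Define
$$W=XX^T/D,\qquad \delta=W-I,\qquad A_\lambda=I+(1-\lambda)\delta,$$
$$P(\lambda)=\det A_\lambda,\qquad u(\lambda)=\log P(\lambda)-(1-\lambda)\operatorname{tr}\delta,\qquad U(\lambda)=y_1^TWA_\lambda^{-1}y_2 .$$
Setting $\Omega_{12}=-\rho$ multiplies $e_\Omega$ by $e^{\rho y_1^Ty_2}=e^{\rho U(0)}$. We will reproduce this factor by a mixture in which $\Omega_{12}=0$.

### S:2.1 Useful lemmas

**Lemma S:2.1 (extrapolation).** *Let $0<q'<1$, $M'=(1+q')/(1-q')$ and $\ell\ge1$. There are $\lambda_0,\dots,\lambda_\ell\in[1/M',M']$ and weights $w_l$ with $\sum_l|w_l|\le q'^{-\ell}$, such that $f(0)=\sum_lw_lf(\lambda_l)$ for every polynomial $f$ of degree at most $\ell$.*

*Proof.* Interpolate at the extremal points of the degree-$\ell$ Chebyshev polynomial of the interval. The Lagrange weights at the exterior point $0$ alternate in sign. Their absolute sum is therefore the modulus of that polynomial at $0$, which is $(q'^{-\ell}+q'^{\ell})/2$. ∎

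**Lemma S:2.2 (spiked mixtures).** *Let $1<M'<M$ and $\lambda_0,\dots,\lambda_\ell\in[1/M',M']$. Take integers $N_l\ge0$ and reals $a,b,\rho,z_l$ with $|z_l|\le a$. Put $N=\sum_l(N_l+2)$. Suppose $\epsilon\le c(M-M')$, $\epsilon^2D\ge C$, and*
$$n+N+|b|\le\epsilon^2D,\qquad(\ell+1)a\le\epsilon^2,\qquad|\rho|\le\epsilon .$$
*Let $\mathcal A=\{\|\delta\|\le C\epsilon,\ \|Y\|_F^2\le D\}$. There is a finite positive measure $\mu$ on admissible matrices with $\Omega_{12}=-\rho$ such that:*

1. *$\mathcal A$ has probability $1-O(e^{-\epsilon^2D})$ under $\mathbb P_I$ and under every $\Omega$ in the support of $\mu$.*
2. *On $\mathcal A$ we have $\int e_\Omega\,d\mu=(1+O(e^{-\epsilon^2D}))F$, where*

$$\log F=b\operatorname{tr}\delta+\rho U(0)+\sum_l\Big[-\Big(1+\frac{N_l}2\Big)u(\lambda_l)+z_lU(\lambda_l)+\frac a2\operatorname{tr}(Y^TWA_{\lambda_l}^{-1}Y)\Big].\tag{S:2–1}$$

*Proof.* A *spike* with parameters $\lambda$ and $v\in\mathbb R^2$ is the random matrix
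$$\begin{pmatrix}0&vg^T\\ gv^T&\theta gg^T\end{pmatrix},\qquad\theta=\frac1\lambda-1,\qquad g\sim N(0,I_D/D).$$
At each $\lambda_l$ take $N_l$ spikes with $v=0$, and two with $v=\sqrt{(a\pm z_l)/(2\lambda_l)}\,(1,\pm1)^T$. All spikes are independent, and $\sum\|v\|^2\le C\epsilon^2$. Form $\Omega$ by adding them to $I$, setting $\Omega_{12}=\Omega_{21}=-\rho$, and adding $b_0I_D$ to the lower block, where
$$b_0=-\frac2D\Big[b+\sum_l\Big(1+\frac{N_l}2\Big)(1-\lambda_l)\Big]=O(\epsilon^2).$$

Let $G$ be the $D\times N$ matrix of the vectors $g$, and let $\mathcal G=\{\|G^TG-I\|\le C\epsilon\}$. On $\mathcal G$, the matrix $G$ is within $C\epsilon$ of a matrix with orthonormal columns. So $\Omega$ is within $C\epsilon$ of a symmetric matrix whose eigenvalues are $1$ and the $1/\lambda_l$. It is therefore admissible. We take $\mu$ to be a constant multiple of the law of $\Omega$ restricted to $\mathcal G$.

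*Part 1.* The matrix $\Omega-(1+b_0)I$ has rank at most $N+4$. Hence the covariance $\Sigma_X$ of a row of $X$ satisfies $\operatorname{tr}\Sigma_X/D=1+O(\epsilon^2)$. For a unit vector $x$, the variable $Dx^TWx$ is a sum of $D$ independent $\chi_1^2$ variables weighted by the eigenvalues of $\Sigma_X$. Bernstein's inequality and a net of $9^n$ unit vectors give the bound on $\delta$. Also $\|Y\|_F^2$ is stochastically dominated by $M\chi^2_{2n}$. The same argument applies to $\Omega=I$.

*Part 2.* Fix $Z\in\mathcal A$. Each $A_{\lambda_l}$ has eigenvalues in $[1/2,3/2]$, and $I+\theta W=A_\lambda/\lambda$. Since $Xg\sim N(0,W)$, one spike contributes
$$\mathbb E_g\,e^{-\theta\|Xg\|^2/2-\langle Yv,Xg\rangle}=\lambda^{n/2}P(\lambda)^{-1/2}\exp\Big(\frac\lambda2(Yv)^TWA_\lambda^{-1}Yv\Big).$$
Multiplying all contributions shows that $\mathbb E_Ge_\Omega$ equals $F$ times a constant independent of $Z$. We scale $\mu$ to remove that constant.

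It remains to show that $\mathcal G$ has probability $1-O(e^{-\epsilon^2D})$ when the law of $G$ is tilted by $e_\Omega(Z)$. Under the tilt, the columns are independent Gaussians with precision $DI+\theta X^TX$ and mean $-(DI+\theta X^TX)^{-1}X^TYv$.

Split $G=G_\perp+G_\parallel$ according to the row space of $X$. The law of $G_\perp$ is unchanged, so its singular values are $1+O(\epsilon)$ by (F2). Each column mean has norm at most $C\|v\|$, so the mean of $G_\parallel$ has norm $O(\epsilon)$. Its centered part is an $n\times N$ Gaussian matrix whose bilinear forms on unit vectors have variance at most $C/D$. A net of $9^{n+N}$ pairs bounds its norm by $C\epsilon$. Each bound fails with probability $O(e^{-\epsilon^2D})$. ∎

**Lemma S:2.3 (coins).** *Let $h\ge CJ$, let $m\ge h^3$ be an integer, and put $R=\lfloor m/h^3\rfloor$. Let $\Psi$ be holomorphic near the closed unit polydisc of $\mathbb C^J$, with $\Psi(0)=1$ and $|\Psi|\le e$ on it. Let $\xi$ be a $J\times m$ array of independent uniform signs, with vector of row sums $S$. There is a function $\phi(\xi)\ge0$ such that, for all real $\sigma$ with $\|\sigma\|_\infty\le1/h$,*
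$$\Big|\frac{\mathbb E[\phi(\xi)e^{\langle S,\sigma\rangle}]}{\mathbb Ee^{\langle S,\sigma\rangle}}-\Psi(\sigma)\Big|\le2e^{-R}.$$

*Proof.* After tilting by $e^{\langle S,\sigma\rangle}$, the signs are independent, and those in row $j$ have mean $\zeta_j=\tanh\sigma_j$. Expand $\Psi=\sum_\alpha a_\alpha\zeta^\alpha$. Cauchy's estimates on $|\zeta_j|\le1/2$ give $\sum_{|\alpha|=r}|a_\alpha|\le e(2J)^r$.

Let $k_r(\xi_j)$ be the average of all products of $r$ distinct signs in row $j$. Its tilted mean is $\zeta_j^r$. Therefore
$$\phi_0(\xi)=\sum_{|\alpha|\le R}a_\alpha\prod_jk_{\alpha_j}(\xi_j)$$
has tilted mean within $e\sum_{r>R}(2J/h)^r\le e^{-R}$ of $\Psi(\sigma)$.

Call $\xi$ *balanced* if $|S_j|\le2m/h$ for all $j$. The number $\binom mrk_r(\xi_j)$ is the coefficient of $x^r$ in $\prod_i(1+x\xi_{ji})$. This product has modulus at most $\exp(|x||S_j|+m|x|^2/2)$. Apply Cauchy's estimate at $|x|=rh/(2m)$, and use $\binom mr\ge(m/r)^r$. For balanced $\xi$ and $1\le r\le R$, we obtain
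$$|k_r(\xi_j)|\le e^{3r/2}(2/h)^r\le(9/h)^r.$$
Thus $|\phi_0-1|\le e\sum_{r\ge1}(18J/h)^r\le1/2$ on balanced arrays.

Set $\phi=\phi_0$ on balanced arrays and $\phi=0$ elsewhere. Always $|\phi_0|\le h^{R+1}$. By Hoeffding's inequality, the tilted probability of imbalance is at most $2Je^{-m/(2h^2)}$. The change in the tilted mean is at most $h^{R+2}e^{-hR/2}\le e^{-R}$. ∎

### S:2.2 Proofs of the theorems

**Proof of Theorem 5.3**

Put $\rho=2\kappa\le2/d$. We give one construction for each term of $\Lambda$.

**The term $n^{-9}q^nd$.** Apply Lemma S:2.1 with $\ell=n$ and $q'=q(1-\frac1{2n})$. Then $\sum|w_l|\le2q^{-n}$ and $M-M'\ge q/n$. Let $h=C_1n$, where $C_1$ is a sufficiently large constant. The constants $C$ in Steps 1–4 do not depend on $C_1$. Set
$$s=\lceil hq^{-n}\rceil,\quad m=\Big\lfloor\frac D{sh^5}\Big\rfloor,\quad R=\Big\lfloor\frac m{h^3}\Big\rfloor,\quad\epsilon=\frac1h,\quad a=h^{-4}.$$
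We prove the bound $\mathrm{TV}\le Ce^{-R}$. If $R=0$, then $n^{-9}q^nd$ is bounded and the second construction suffices. So assume $R\ge1$, which implies $D\ge h^9$, and put $\tau=a/m$.

*Step 1: The edge factor is an analytic function of statistics available without the edge.* Let $\sigma$ be the vector of the $J=2n+3$ statistics
$$\sigma_*=\sqrt s\operatorname{tr}\delta,\qquad\sigma_l=s\,u(\lambda_l),\qquad\sigma_l'=\tau U(\lambda_l)\qquad(0\le l\le n).$$
Both $P(\lambda)$ and $P(\lambda)U(\lambda)=y_1^TW\operatorname{adj}(A_\lambda)y_2$ are polynomials of degree at most $n$. This is where the small sample size is used. It gives the exact identity
$$U(0)=\frac{\sum_lw_lP_l\,\sigma_l'}{\tau\sum_lw_lP_l},\qquad P_l=P(\lambda_l)=\exp\Big(\frac{(1-\lambda_l)\sigma_*}{\sqrt s}+\frac{\sigma_l}s\Big).\tag{S:2–2}$$

Regard the right side as a function of complex $\sigma$ in the unit polydisc. There $P_l=1+(1-\lambda_l)\sigma_*/\sqrt s+O(1/s)$. Since $\sum w_l=1$ and $\sum w_l\lambda_l=0$,
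$$\sum_lw_lP_l=1+\sigma_*/\sqrt s+O(q^{-n}/s)=1+O(h^{-1/2}).$$
So (S:2–2) is holomorphic, vanishes at $\sigma=0$, and has modulus at most $Cq^{-n}/\tau\le CD/h^2$. Consequently $|\rho U(0)|\le1$ on the polydisc. The function $\Psi(\sigma)=e^{\rho U(0)}$ satisfies Lemma S:2.3. Let $\phi$ be the resulting weight.

*Step 2: The priors.* Label the row sums of the sign array $\xi$ as $S_*,S_l,S'_l$. Apply Lemma S:2.2 with
$$b=\sqrt s\,S_*,\qquad N_l=2s(m-S_l),\qquad z_l=\tau S_l',$$
and edge parameter $\iota\rho$, for $\iota\in\{0,1\}$. Its hypotheses hold because $n$, $N$ and $|b|$ are each at most $D/h^4$. Call the resulting measure $\mu_{\xi,\iota}$. Formula (S:2–1) becomes
$$F_{\xi,\iota}=F_*\,e^{\langle S,\sigma\rangle+\iota\rho U(0)},\tag{S:2–3}$$
where $F_*$ depends on neither $\xi$ nor $\iota$. Define the positive measures
$$\mu_0=\mathbb E_\xi[\phi(\xi)\mu_{\xi,0}],\qquad\mu_1=\mathbb E_\xi[\mu_{\xi,1}].$$

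*Step 3: The statistics are small with high probability.* Put $\Xi=D\|\delta\|_F^2+\|Y\|_F^2$ and $\mathcal B=\mathcal A\cap\{\Xi\le h^2m\}$. On $\mathcal A$,
$$|\sigma_*|\le\sqrt{sn\Xi/D},\qquad|\sigma_l|\le Cs\Xi/D,\qquad|\sigma_l'|\le C\tau\Xi .$$
Hence $\|\sigma\|_\infty\le1/h$ on $\mathcal B$. On $\mathcal A$, formula (S:2–1) also gives
$$|\log F_{\xi,\iota}|\le m\sqrt{sn\Xi/D}+C\big(N/D+(n+1)a+\rho\big)\Xi\le m+\Xi/h^2,$$
where we used $\sqrt x\le1+x$.

On $\mathcal A$, the quantity $\sqrt D\|\delta\|$ is at most $C$ times the largest deviation of a singular value of $X$ from $\sqrt D$. Also $\|\delta\|_F^2\le n\|\delta\|^2$, and $n/h$ is small. So (F2) and the chi-square moment generating function give
$$\mathbb E_I[e^{3\Xi/h};\mathcal A]\le e^{Cn}.$$
The integral of $F_{\xi,\iota}$ over $\mathcal A\setminus\mathcal B$ is therefore at most $e^{m+Cn-2hm}$.

Since $\mathbb E_I\Xi=n^2+3n$, the set $\mathcal A\cap\{\Xi\le h^2\}$ has $\mathbb P_I$-probability at least $1/2$. So the normalizing constant of $\int e_\Omega\,d\mu_{\xi,\iota}$ is at least $ce^{-m}$. Together with Lemma S:2.2, the corresponding data law gives $\mathcal B^c$ probability at most
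$$Ce^{-D/h^2}+Ce^{2m+Cn-2hm}\le Ce^{-m}.$$
The data laws of $\mu_0$ and $\mu_1$ are convex combinations of these laws, so they obey the same bound.

*Step 4: Comparison.* On $\mathcal B$, equation (S:2–3), Lemmas S:2.2 and S:2.3, and $\Psi\ge1/e$ give
$$\frac{\int e_\Omega\,d\mu_0}{\int e_\Omega\,d\mu_1}=\big(1+O(e^{-m})\big)\frac{\mathbb E[\phi(\xi)e^{\langle S,\sigma\rangle}]}{\Psi(\sigma)\,\mathbb Ee^{\langle S,\sigma\rangle}}=1+O(e^{-R}).$$
By (F1), $\mathrm{TV}\le Ce^{-R}$. With $C_1$ now fixed, $R\ge cn^{-9}q^nd-2$.

**The term $L\log(d/n)$.** Apply Lemma S:2.1 with $q'=q/2$ and $\ell=\lceil c_1L\rceil$. Choose $c_1$ small enough that $(\ell+1)(2/q)^\ell\le C\kappa^{-1/4}$. In Lemma S:2.2 take
$$N_l=0,\qquad b=0,\qquad a=\rho(2/q)^\ell,\qquad\epsilon=\Big(\frac{n+2\ell+2}D\Big)^{1/4}.$$
By (C-Range), $d^{-1/4}\le\epsilon\le C(n/d)^{1/8}$ and $(\ell+1)a\le Cd^{-3/4}$. Thus the lemma applies.

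For $\mu_1$ use edge parameter $\rho$ and $z_l=0$. For $\mu_0$ use edge parameter $0$ and $z_l=\rho w_l$. On $\mathcal A$,
$$U(\lambda)=\sum_{r\ge0}\lambda^r\,y_1^T(I-W^{-1})^ry_2\qquad(0\le\lambda\le M).$$
Extrapolation is exact through degree $\ell$, so
$$|\log(F_1/F_0)|=\rho\Big|U(0)-\sum_lw_lU(\lambda_l)\Big|\le\rho D(C\epsilon)^\ell\le2(C\epsilon)^\ell.$$
Moreover $\epsilon^2D\ge\ell/\epsilon^2\ge\ell\log(1/\epsilon)$. By (F1),
$$\mathrm{TV}\le C(C\epsilon)^\ell\le Ce^{-cL\log(d/n)}.$$

Take the better of the two constructions. Since $\Lambda\ge\log d$ and $d\ge C$, the constant prefactor can be absorbed into the exponent. ∎

**Proof of Theorem 5.4**

Form $b=\lfloor p/(d+1)\rfloor$ disjoint blocks of $d+1$ nodes, and let the remaining variables be independent standard normals. By (C-Range), $\log b\ge\frac13\log p$. Give each block an independent uniform bit $\iota$. In the first $\lceil K/2\rceil$ tasks, draw its precision matrices independently from $\Pi_\iota$.

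In the remaining tasks use the fixed matrix $I+2\kappa T$. Here $T$ is symmetric, vanishes on the diagonal and at $\{1,2\}$, and has entries $\pm1$ elsewhere. Taking the signs from a Sylvester–Hadamard matrix gives $\|T\|=O(\sqrt d)$, so this matrix is admissible.

Each block's graph is complete, except that $\{1,2\}$ is absent exactly when $\iota=0$. Both groups of tasks have size at least $K/3$. Hence (C-Sparse), (C-Eigen) and (C-Edge) hold for every draw, and recovering the graph recovers every bit.

Let $\Delta=e^{-c\Lambda}\le1/2$ be the bound in Theorem 5.3. The minimum of two product densities is at least the product of their minima. So the Bayes error for one bit is at least $\frac12(1-\Delta)^K\ge\frac12e^{-2K\Delta}$. The blocks are independent. If $K\le(\log b)/(4\Delta)$, the probability of recovering all bits is therefore at most
$$\big(1-\tfrac12b^{-1/2}\big)^b\le e^{-\sqrt b/2}<2/3.$$
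Decreasing $c$ gives the stated range of $K$. ∎
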